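# Self-Cancelling Paths under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Violations of faithfulness are usually pictured as two paths that offset each other, but a single path can also cancel itself. This never happens in a linear Gaussian tree. We ask whether it can happen when the noise stays Gaussian and additive and the mechanisms become smooth and nonlinear. We determine exactly which paths of a directed tree allow it: those that are not directed and have at least three edges. Adjacency and orientation faithfulness therefore always hold in these models, while faithfulness can fail. The main step is a fact about Gaussian variables: two of them with any correlation other than ±1 have nonconstant real-analytic functions that are exactly independent.

## 1 INTRODUCTION

The conservative PC algorithm (CPC) marks the unshielded triples at which it detects a failure of orientation faithfulness [Ramsey et al., 2006]. Lee and Kocaoglu resolve some of these marks with their RCPC algorithm and trace the failures to *cancelled paths*. They observe that one path, such as A → B ← C, may be cancelled on its own, and they call it *self-cancelling*. We ask which paths can do this in the additive Gaussian noise model [Hoyer et al., 2009].

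Their collider cannot. Let B = f(A,C) + N with f continuous and A, C, N independent Gaussians. If A ⫫ C | B, then (b − f(a,c))² is additive in a and c for every b. Hence both f and f² are additive, and f ignores one argument. We turn to directed trees [Jakobsen et al., 2022], where every cancellation is a self-cancellation.

Earlier work excludes it in Gaussian and in positive binary trees [Becker et al., 2000]. Genericity theorems [Meek, 1995, Boeken et al., 2024] show that unfaithfulness is rare in various model classes, but do not say where it is possible. Drton et al. [2024] study the consequences of one extra independence in linear Gaussian models. A recent preprint [arXiv:2612.35099] studies nonparametric cancellations of directed paths, whereas the paths cancelled here are not directed.

The familiar examples need either special noise or rough mechanisms:

- If B = A + N with N uniform on [0,1], then cos 2πB is independent of A.
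- For a centered Gaussian pair, sign(U) is independent of |V|, but the sign is discontinuous.
- The coordinates of a measure-preserving Peano curve are independent [Steinhaus, 1936], but they are not smooth.

Fast oscillation alone gives only approximate independence. For a standard Gaussian pair with correlation ρ ≠ 0, the covariance of cos KU and cos KV is $e^{-K^2}(\cosh \rho K^2-1)$, which is positive for all K ≠ 0.

### 1.1 A SMOOTH PATH CAN CANCEL ITSELF

Consider X ← U → V → Y with independent Gaussian $U,N_V,N_X,N_Y$ and

$$V=U+N_V,\qquad X=g(U)+N_X,\qquad Y=h(V)+N_Y .$$

We construct bounded, nonconstant, real-analytic g and h for which X ⫫ Y. The variance of $N_V$ can be any positive number. If it is zero, no nonconstant $C^1$ functions work.

Now leave the mediator V unmeasured. The remaining distribution is Markov and adjacency faithful both to the true graph X ← U → Y and to X → U ← Y. PC reverses both edges. CPC marks the triple, and no sound rule based on conditional independence can remove the mark.

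## 2 WHICH PATHS CAN CANCEL THEMSELVES

The construction has two stages. First we attach to each compactly supported function of U a correction, linear in that function, and do the same for V. The corrections make every corrected function of U uncorrelated with every corrected function of V. Then we find an oscillating analytic function whose sublevel sets have indicators that are, up to constants, limits of corrected functions.

The second stage borrows the idea of purification, in which a finely interlaced deterministic choice replaces a random one [Dvoretzky et al., 1951, Aumann et al., 1983]. Those results give measurable choices that meet finitely many constraints exactly, or infinitely many approximately. We need an analytic choice that meets infinitely many exactly.

**Theorem 2.1. (Analytic functions of correlated Gaussians)** Let $U_1,\dots,U_n$ be nonconstant and jointly Gaussian. Let $\mathcal P$ be the set of pairs $\{i,j\}$ whose correlation satisfies $0<|\rho_{ij}|<1$, and choose any real number $d_{ij}$ for each such pair. There are $\varepsilon>0$ and increasing real-analytic diffeomorphisms $\theta_i$ of $\mathbb R$ such that the variables $\Theta_i=\theta_i(U_i)\bmod 1$ satisfy

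$$\Pr(\Theta_i<s,\ \Theta_j<t)=\Pr(\Theta_i<s)\Pr(\Theta_j<t)+\varepsilon^2d_{ij}\sin 2\pi s\,\sin 2\pi t$$

for all $\{i,j\}\in\mathcal P$ and $s,t\in[0,1]$. In particular, with $g_i=\cos 2\pi\theta_i$, the variables $g_i(U_i)$ and $g_j(U_j)$ have covariance $\pi^2\varepsilon^2d_{ij}$, and they are independent when $d_{ij}=0$.

Below, a *tree model* has additive Gaussian noise and nonconstant $C^1$ mechanisms on a directed tree. The definitions are in Appendix A.

**Theorem 2.2. (Classification of self-cancelling paths)** Let G be a directed tree.

(a) In every tree model on G, a path that is directed or has at most two edges is not cancelled relative to any set.

(b) Let **A** be a set of at least two vertices, none an ancestor of another. Let I be any set of pairs from **A** that contains no pair of siblings. Some tree model on G with real-analytic mechanisms has exactly I as its set of marginally independent pairs in **A**.

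Consequently, a path of G is self-cancelling in some tree model if and only if it is not directed and has at least three edges.

By (a), every tree model is adjacency faithful and orientation faithful, so CPC marks no triple when all variables are measured. By (a) and (b), all tree models on G are faithful if and only if every vertex with two or more children has only leaves as children.

The analytic mechanisms in (b) cannot be replaced by polynomials.

**Theorem 2.3. (Polynomial mechanisms)** In a tree model with polynomial mechanisms, no two variables are marginally independent.

## 3 CONCLUSION

We have found exactly which paths of a directed tree can cancel themselves under additive Gaussian noise. Smoothness protects every path that CPC examines, and even analyticity does not protect the longer forks. Three questions remain open. Our mechanisms oscillate ever faster at infinity, and we do not know whether Lipschitz ones can work. Theorem 2.1 controls pairs and does not give mutual independence. Theorem 2.3 does not cover nonempty conditioning sets.

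## References

R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal, and B. Weiss. Approximate purification of mixed strategies. *Mathematics of Operations Research*, 8, 1983.

A. Becker, D. Geiger, and C. Meek. Perfect tree-like Markovian distributions. In *Uncertainty in Artificial Intelligence*, 2000.

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

M. Drton, L. Henckel, B. Hollering, and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, 2009.

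M. E. Jakobsen, R. D. Shah, P. Bühlmann, and J. Peters. Structure learning for directed trees. *Journal of Machine Learning Research*, 23, 2022.

K. Lee and M. Kocaoglu. RCPC: A sound causal discovery algorithm under orientation unfaithfulness.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1995.

*Nonparametric faithfulness violations due to cancellations of directed paths.* arXiv:2612.35099, 2026.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *Uncertainty in Artificial Intelligence*, 2006.

H. Steinhaus. La courbe de Peano et les fonctions indépendantes. *Comptes Rendus de l'Académie des Sciences*, 202, 1936.

---

# Supplementary Material

## A MODELS AND CORRECTED FUNCTIONS

**Definition A.1. (Tree model)** A directed tree is a DAG with one root in which every other vertex has exactly one parent. A *tree model* sets $X_{\rm root}=N_{\rm root}$ and $X_v=f_v(X_{{\rm pa}(v)})+N_v$. The $N_v$ are independent centered Gaussians with positive variances, and the mechanisms $f_v$ are nonconstant and $C^1$.

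**Definition A.2. (Cancelled path, after Lee and Kocaoglu)** A path of a directed tree has no colliders, so it is active relative to Z exactly when it avoids Z. An active path is *cancelled* relative to Z if its endpoints are independent given Z. It is then *self-cancelling*, since no other path joins them.

In what follows, all holomorphic functions are real on the real axis. We adjoin to $\mathbb C$ an isolated point $*$, which serves only to produce the numbers $d_{ij}$.

**Definition A.3. (Rapid sequence)** Let each $\psi_m$ be entire and have a real value at $*$. Write $\|\psi_m\|_R$ for the supremum of $|\psi_m|$ on $\{|u|\le R\}\cup\{*\}$. The sequence is *rapid* if $K^m\|\psi_m\|_R\to0$ for all K and R.

**Definition A.4. (Corrected functions)** Let $(\psi_m)$ be rapid. Let $w_m$ be entire, with $|w_m|\le C^m$ on the strip $|{\rm Im}\,u|\le1$. For bounded measurable $r:\mathbb R\to\mathbb R$ of compact support, put

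$$r^\sharp=r+\sum_m\Big(\int r\psi_m\Big)w_m .$$

Let $\mathcal C$ be the linear space of pointwise limits of uniformly bounded sequences of such functions $r^\sharp$. Put $b=\sum_m\psi_m(*)w_m$.

## B PROOF OF THEOREM 2.1

We may assume that the $U_i$ are standard normal, with density $\gamma$, and that $P=|\mathcal P|\ge1$. For $\{i,j\}\in\mathcal P$, let $p_{ij}$ be the density of $(U_i,U_j)$ and put $c_{ij}(u,v)=p_{ij}(u,v)-\gamma(u)\gamma(v)$. Then

$${\rm Cov}(F(U_i),\tilde F(U_j))=\iint c_{ij}(u,v)F(u)\tilde F(v)\,du\,dv .$$

Let $\pi(1),\pi(2),\dots$ run cyclically through $\mathcal P$. The constants C and $C_R$ do not depend on m.

**Lemma B.1.** There are entire functions $w^i_m$, zero unless $i\in\pi(m)$, with $|w^i_m|\le C^m$ on $|{\rm Im}\,u|\le1$, such that for all $\{i,j\}\in\mathcal P$:

(i) ${\rm Cov}(w^i_m(U_i),w^j_k(U_j))$ equals 1 if $m=k$ and $\pi(m)=\{i,j\}$, and equals 0 otherwise;

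(ii) the entire function $t^{ij}_m(u)=\int c_{ij}(u,v)w^j_m(v)\,dv$ satisfies $|t^{ij}_m(u)|\le C_R^m\,m^{-m/2}$ for $|u|\le R$.

*Proof.* We proceed by induction on m. Let $\pi(m)=\{i,j\}$. We seek $w^i_m=Q(u)e^{-u^2/2}$ and $w^j_m=\tilde Q(u)e^{-u^2/2}$, with real polynomials of degree at most $D=4nm$.

Require $w^i_m(U_i)$ to have mean zero. For every l with $\{i,l\}\in\mathcal P$, require it to be uncorrelated with $w^l_k(U_l)$ for all $k<m$, and require $t^{li}_m$ to vanish to order m at 0. These are at most $2nm$ homogeneous linear conditions on Q. Let E be their solution space, and define $\tilde E$ for $\tilde Q$ in the same way.

The function $p_{ij}(u,v)e^{-(u^2+v^2)/2}$ is a positive multiple $\kappa$ of a centered Gaussian density. That density has equal variances $\sigma^2$ and correlation $\lambda=\rho_{ij}/(2-\rho_{ij}^2)\ne0$. Use coordinates in the orthonormal Hermite basis $h_k(u/\sigma)$, $k\le D$. By Mehler's formula, the covariance on $E\times\tilde E$ is the dot product $\Delta Q\cdot\tilde Q$, where $\Delta={\rm diag}(\kappa\lambda^k)$.

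The codimensions of $\Delta E$ and $\tilde E$ sum to less than $D+1$. Hence some unit vector $Q\in E$ has $\Delta Q\in\tilde E$. Take $\tilde Q=\Delta Q/|\Delta Q|^2$. The covariance is then 1, which gives (i), and $|\tilde Q|\le\kappa^{-1}|\lambda|^{-D}$.

Cauchy's estimate for the generating function $e^{z\zeta-\zeta^2/2}$ on $|\zeta|=\sqrt k$ gives $|h_k(z)|\le e^{|z|\sqrt k+k/2}$. So $|h_k(u/\sigma)e^{-u^2/2}|\le C^{k+1}$ on the strip, and the bound on $w^i_m$ and $w^j_m$ follows.

Each function $t_m$ is therefore bounded by $C^me^{C|u|^2}$ on $\mathbb C$. It has a zero of order at least m at 0, so the Schwarz lemma on the disc of radius $\sqrt m$ gives (ii). □

Extend the functions to $*$ by $t^{ij}_m(*)=0$, by $c_{ij}(*,*)=-d_{ij}$, and by $c_{ij}(*,v)=c_{ij}(u,*)=0$ for $u,v\in\mathbb C$.

**Lemma B.2.** There are rapid sequences $(\psi^i_m)_m$, with $\psi^i_m=0$ unless $i\in\pi(m)$, such that for all $\{i,j\}\in\mathcal P$ and $u,v\in\mathbb C\cup\{*\}$,

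$$c_{ij}(u,v)+\sum_m\big[\psi^i_m(u)t^{ji}_m(v)+t^{ij}_m(u)\psi^j_m(v)\big]+\sum_{\pi(m)=\{i,j\}}\psi^i_m(u)\psi^j_m(v)=0.\tag{1}$$

*Proof.* For $\pi(m)=\{i,j\}$, write $\psi^i_m=e^i_m-t^{ij}_m$ and $\psi^j_m=e^j_m-t^{ji}_m$. Then (1) becomes

$$\sum_{\pi(m)=\{i,j\}}e^i_m\otimes e^j_m=-c_{ij}-\sum_{k\ge1}T^{ij}_k,\tag{2}$$

where

$$T^{ij}_k=\begin{cases}-t^{ij}_k\otimes t^{ji}_k&\text{if }\pi(k)=\{i,j\},\\ \psi^i_k\otimes t^{ji}_k+t^{ij}_k\otimes\psi^j_k&\text{otherwise.}\end{cases}$$

In the second case $\pi(k)$ omits i or j, so at most one summand is nonzero. We take its two factors to be $k^{-k/4}\psi_k$ and $k^{k/4}t_k$, with the appropriate superscripts. Every $T^{ij}_k$ is now a single product with specified factors.

With $\beta=1/(1-\rho_{ij}^2)$, the density $p_{ij}$ is a constant times

$$\sum_{k\ge0}(\beta\rho_{ij})^k\,\frac{u^ke^{-\beta u^2/2}}{\sqrt{k!}}\cdot\frac{v^ke^{-\beta v^2/2}}{\sqrt{k!}} .$$

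Adding the products $-\gamma\otimes\gamma$ and $-d_{ij}1_*\otimes1_*$, we can write $c_{ij}=\sum_{k\ge1}S^{ij}_k$, a sum of products whose factors form rapid sequences.

Split the indices m into consecutive blocks of length P, numbered from 0. Each block has exactly one index for each pair $\{i,j\}$. For that index, put $e^i_m=e^j_m=0$ in blocks 0 and 1. For $k\ge1$, let $e^i_m$ and $e^j_m$ be the factors of $S^{ij}_k$ in block $2k$ and the factors of $T^{ij}_k$ in block $2k+1$, in each case with one sign changed. The indices in block $2k+1$ exceed k, so this recursion is well defined. It matches the two sides of (2) term by term.

It remains to prove rapidity, which also gives absolute convergence. Fix R and let $B_m=\max_i\|\psi^i_m\|_R$. For m in block $2k$ or $2k+1$ we have $k<m\le(2k+2)P$. By Lemma B.1(ii),

$$B_m\le k^{-k/4}B_k+\delta_m,$$

where $\delta_m$ decays faster than every exponential. Since $\sum\delta_m<\infty$, induction shows that $(B_m)$ is bounded. The same inequality then shows that it decays faster than every exponential. □

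Let $\mathcal C_i$ and $b_i$ be given by Definition A.4 for $(w^i_m)$ and $(\psi^i_m)$. Integrate (1) against $r(u)\tilde r(v)$ over real u and v. By Lemma B.1(i), the result is ${\rm Cov}(r^\sharp(U_i),\tilde r^\sharp(U_j))=0$. Taking $u=*$ and integrating in v gives ${\rm Cov}(b_i(U_i),\tilde r^\sharp(U_j))=0$, and the case $v=*$ is symmetric. Taking $u=v=*$ gives ${\rm Cov}(b_i(U_i),b_j(U_j))=d_{ij}$. By dominated convergence,

$${\rm Cov}\big((F+\alpha b_i)(U_i),\,(\tilde F+\tilde\alpha b_j)(U_j)\big)=\alpha\tilde\alpha\,d_{ij}\tag{3}$$

for all $F\in\mathcal C_i$, $\tilde F\in\mathcal C_j$ and real $\alpha,\tilde\alpha$.

The second stage needs an analytic function that grows very slowly.

**Lemma B.3.** Let $M:[0,\infty)\to[1,\infty)$ be nondecreasing and let $\eta>0$. There is a function $\Xi$, holomorphic on $|{\rm Im}\,x|<3$ with $|\Xi'|\le\eta$, which maps $\mathbb R$ onto $\mathbb R$ with positive derivative and satisfies

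$$\sum_{j\in\mathbb Z}\ \sup_{|{\rm Re}\,x-j|\le3,\ |{\rm Im}\,x|\le2}M(|\Xi(x)|)\big(|\Xi'(x)|^2+|\Xi''(x)|\big)\le\eta .$$

*Proof.* There is a constant $C_0$ such that, on $|{\rm Im}\,z|\le1$,

$$|\tanh z|\le C_0\min(1,|z|),\qquad|\tanh'z|+|\tanh''z|\le C_0e^{-2|{\rm Re}\,z|}.$$

Take $\Xi(x)=\sum_{k\ge1}\tanh(x/L_k)$, where $L_1\ge3$, $L_{k+1}\ge2L_k$ and $L_k\ge M(C_0(k+2))^2$. This maps $\mathbb R$ onto $\mathbb R$ with positive derivative.

Put $L_0=0$. If $L_{l-1}\le|x|<L_l$, then $|\Xi(x)|\le C_0(l+1)$. Hence $M(|\Xi(x)|)\le M(2C_0)+|x|^{1/2}$ throughout the strip. By the Cauchy–Schwarz inequality,

$$|\Xi'|^2+|\Xi''|\le C\sum_k2^kL_k^{-2}e^{-2|{\rm Re}\,x|/L_k}.$$

The sum in the lemma is therefore at most $C\,M(2C_0)\sum_k2^kL_k^{-1/2}$, with C absolute. Also $|\Xi'|\le C_0\sum_kL_k^{-1}$. Both bounds are at most $\eta$ when the $L_k$ are large enough. □

**Lemma B.4.** In the setting of Definition A.4, for every small enough $\varepsilon>0$ there is an increasing real-analytic diffeomorphism $\theta$ of $\mathbb R$ such that

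$$1\{\theta\bmod1<s\}-s-\varepsilon\sin(2\pi s)\,b\ \in\ \mathcal C\qquad\text{for all }s\in[0,1].$$

*Proof.* Dividing $w_m$ by $C^m$ and multiplying $\psi_m$ by $C^m$ changes neither $\mathcal C$ nor b. So assume that $|w_m|\le1$ on the strip. Then $|w_m'|\le2$ and $|w_m''|\le8$ on $|{\rm Im}\,u|\le\frac12$.

The map $\Psi=(\psi_m)$ is entire with values in complex $\ell^1$. For $a\in\ell^1$ write $W_a=\sum_ma_mw_m$, so that $b=W_{\Psi(*)}$. Apply Lemma B.3 with

$$M(R)=1+\max_{|z|\le R}\big(\|\Psi(z)\|+\|\Psi'(z)\|\big)$$

and with $\eta\le\frac1{10}$ to be fixed below. Note that $|{\rm Im}\,\Xi|<\frac12$. Let $\omega$ be the inverse of $\Xi$ on $\mathbb R$, so that $\omega'\ge10$.

*Step 1: a small holomorphic map.* Let $|{\rm Im}\,y|<1$ and $\|a\|<1$. The map $x\mapsto y+W_a(\Xi(x))$ sends the disc $|x-y|\le1$ into itself with Lipschitz constant at most $\frac15$. Its fixed point $x(y,a)$ is a uniform limit of iterates, and so is holomorphic in $(y,a)$. Implicit differentiation gives

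$$|x_y|\le2,\qquad x_{yy}=x_y^3\big(W_a''(\Xi)\,\Xi'^2+W_a'(\Xi)\,\Xi''\big).$$

Let $H(y,a)=\int_0^{\Xi(x(y,a))}\Psi(z)\,dz$. Then

$$H_{yy}=\big(\Psi'(\Xi)\,\Xi'^2+\Psi(\Xi)\,\Xi''\big)x_y^2+\Psi(\Xi)\,\Xi'\,x_{yy}.$$

Thus $\|H_{yy}\|\le C\,M(|\Xi|)(|\Xi'|^2+|\Xi''|)$, evaluated at $x(y,a)$, with C absolute. For $|{\rm Im}\,s|<1$ and $\|a\|<1$, define

$$\mathcal F(s,a)=\sum_{j\in\mathbb Z}\int_0^1\big(\tau-\tfrac12\big)H_y(s+j+\tau,a)\,d\tau .$$

Integration by parts turns the jth term into $\int_0^1\frac12\tau(1-\tau)H_{yy}(s+j+\tau,a)\,d\tau$. By Lemma B.3, the series converges absolutely and locally uniformly. So $\mathcal F$ is holomorphic and 1-periodic in s, and we can fix $\eta$ so that $\|\mathcal F\|\le\frac18$.

*Step 2: a fixed point.* Take $\varepsilon$ so small that $\varepsilon|\sin2\pi s|\,\|\Psi(*)\|\le\frac18$ on $|{\rm Im}\,s|<1$. By Cauchy's estimate, $\mathcal F(s,\cdot)$ has Lipschitz constant at most $\frac14$ on $\|a\|\le\frac12$. Iteration from 0 therefore converges uniformly to a solution of

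$$a(s)=\mathcal F(s,a(s))+\varepsilon\sin(2\pi s)\Psi(*).\tag{4}$$

This solution is holomorphic, 1-periodic, real for real s, and bounded by $\frac14$. Hence $\|a'(s)\|\le\frac14$ for real s.

*Step 3: the function θ.* For real u, define $\theta(u)$ as the real solution y of

$$y+W_{a(y)}(u)=\omega(u).$$

The left side has derivative at least $\frac34$ in y, so $\theta$ is well defined and real-analytic. Since $\omega'\ge10$ and $|W_{a(y)}'|\le\frac12$, we have $\theta'>0$. Since $|\theta-\omega|\le\frac14$, the function $\theta$ is onto.

For real s, put $\varphi_s=\omega-s-W_{a(s)}$, an increasing bijection of $\mathbb R$. Because a is periodic, $\theta\ge s+j$ holds exactly when $\varphi_s\ge j$, for every integer j. Thus $\lfloor\theta-s\rfloor=\lfloor\varphi_s\rfloor$. Put

$$r_s=\varphi_s-\lfloor\varphi_s\rfloor-\tfrac12,\qquad F_s=r_s+W_{a(s)}.$$

Then $\lfloor\theta-s\rfloor=\omega-s-\frac12-F_s$. For $s\in[0,1]$ this gives

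$$1\{\theta\bmod1<s\}=\lfloor\theta\rfloor-\lfloor\theta-s\rfloor=s+F_s-F_0.\tag{5}$$

*Step 4: membership in $\mathcal C$.* Let $r_{s,J}$ equal $r_s$ on the bounded interval $\{-J\le\varphi_s<J\}$ and 0 elsewhere. The substitution $y=\varphi_s(u)+s$ has inverse $u=\Xi(x(y,a(s)))$. It turns $\int r_{s,J}\Psi$ into the partial sum of $\mathcal F(s,a(s))$ over $-J\le j<J$.

Hence $r_{s,J}^\sharp$ converges pointwise and boundedly to $r_s+W_{\mathcal F(s,a(s))}$. By (4), this limit is $F_s-\varepsilon\sin(2\pi s)\,b$, which therefore lies in $\mathcal C$. The lemma now follows from (5). □

*Proof of Theorem 2.1.* Apply Lemma B.4 to each i with a common $\varepsilon$. By (3), the indicators of $\Theta_i<s$ and $\Theta_j<t$ have covariance $\varepsilon^2d_{ij}\sin2\pi s\sin2\pi t$, as claimed. So the joint law of $(\Theta_i,\Theta_j)$ minus the product of its marginals has density $4\pi^2\varepsilon^2d_{ij}\cos2\pi s\cos2\pi t$. Integrating $\cos2\pi s\cos2\pi t$ against this density gives $\pi^2\varepsilon^2d_{ij}$. □

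## C PROOF OF THEOREM 2.2

*Proof of (a).* Suppose that a path q avoids Z and that its endpoints are independent given Z. Fix a value of $X_Z$ at which this independence holds, and let $\phi_v$ be the density of $N_v$. Deleting the edges of q leaves one component for each vertex of q. So the conditional density of the variables on q is proportional to

$$\prod_{v\in q}\ell_v(x_v)\prod_{u\to v\text{ in }q}\phi_v(x_v-f_v(x_u)).$$

Each $\ell_v$ is positive. At the top vertex of q it is integrable. At any other vertex it is the likelihood of the members of Z in the component of v, which is bounded because the noise densities are bounded.

Suppose first that q is $v_0\to\dots\to v_k$. For $v\ne v_0$, define

$$K_vF(x)=\int\phi_v(y-f_v(x))\,\ell_v(y)F(y)\,dy .$$

This operator maps $L^\infty$ to bounded continuous functions. It is injective, by the classical completeness argument for Gaussian location families. Indeed, if $K_vF=0$, then the entire function $\phi_v*(\ell_vF)$ vanishes on the nondegenerate interval $f_v(\mathbb R)$, and hence everywhere. Taking Fourier transforms gives $F=0$ almost everywhere.

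Now take a nonzero $F\in L^\infty$ such that $F(X_{v_k})$ has conditional mean zero. Independence gives $K_{v_1}\cdots K_{v_k}F=0$, which contradicts injectivity.

The only remaining shape is $v\leftarrow u\to v'$. Let $\mu$ be the image of the normalized measure $\ell_u(x)\,dx$ under $(f_v,f_{v'})$. The conditional density of the endpoints is proportional to $\ell_v\otimes\ell_{v'}$ times $\mu*(\phi_v\otimes\phi_{v'})$. Independence makes this convolution a product, and characteristic functions then show that $\mu$ is a product measure.

Each mechanism is a diffeomorphism on some interval, so both marginals of $\mu$ have nonzero absolutely continuous parts. Hence $\mu$ has one too. But $\mu$ is carried by a $C^1$ curve, which has planar measure zero. This is a contradiction. □

*Proof of (b).* Let $f_v$ be the identity for every non-root $v\notin\mathbf A$, and put $U_i=X_{{\rm pa}(i)}$ for $i\in\mathbf A$. No member of **A** is an ancestor of another, so $U_i$ is the sum of the noises along the path from the root to ${\rm pa}(i)$. If i and j are not siblings, these sums share the root noise and differ in at least one term. Hence $0<\rho_{ij}<1$.

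Apply Theorem 2.1 with $d_{ij}=0$ for pairs in I and $d_{ij}=1$ for the other non-sibling pairs. Put $f_i=g_i$. Adding independent noise preserves both independence and covariance, so the independent non-sibling pairs are exactly those in I. Siblings are dependent by (a).

Finally, if a path is not directed and has at least three edges, its endpoints are not siblings and neither is an ancestor of the other. Taking **A** to be these two vertices proves the last assertion of the theorem. □

## D PROOF OF THEOREM 2.3

*Proof.* By Theorem 2.2(a), we may assume that the path between the two variables X and Y has its top variable T in its interior. Fix $M>0$ and let $\Pr_M=\Pr(\,\cdot\mid|T|\le M)$. Call a random variable W *escaping* if it is unbounded and, for every $C\ge0$,

$$\Pr\nolimits_M(|W|>R-C)=o\big(\Pr(|W|>R)\big)\qquad(R\to\infty).$$

T is escaping. We show that this property passes down the path to X.

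Let f be a polynomial of degree $d\ge1$ with leading coefficient a and roots of modulus at most B. Then

$$|a|\,(|x|-B)_+^d\le|f(x)|\le|a|\,(|x|+B)^d .$$

The resulting thresholds on $|W|$ for the events $|f(W)|>R-C$ and $|f(W)|>R$ differ by a bounded amount. So $f(W)$ is escaping whenever W is.

Next let W be escaping, and let N be a centered Gaussian independent of $(W,T)$. Given C and $\delta>0$, choose $R_0$ with $\Pr_M(|W|>r-C)\le\delta\Pr(|W|>r)$ for all $r\ge R_0$. Conditioning on N gives

$$\Pr\nolimits_M(|W+N|>R-C)\le\delta\Pr(|W|+|N|>R)+\Pr(|N|>R-R_0).$$

By Gaussian decay, the last term is $o(\Pr(|N|>R-R_0-1))$. Moreover,

$$\Pr(|W|>R_0+1)\Pr(|N|>R-R_0-1)\le\Pr(|W|+|N|>R)\le2\Pr(|W+N|>R),$$

where the first factor is positive and the second inequality uses the symmetry of N. Hence $W+N$ is escaping.

It follows that X is escaping for every M. So, conditionally on $|X|>R$, the variable $|T|$ tends to infinity in probability as $R\to\infty$. Nonconstant polynomials tend to infinity in modulus, so $\Pr(|Y|\le1\mid T=t)\to0$ as $|t|\to\infty$. Since X ⫫ Y | T, we obtain $\Pr(|Y|\le1\mid|X|>R)\to0$. But $\Pr(|Y|\le1)>0$, so X and Y are dependent. □
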